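\documentclass[times,sort&compress,3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\begin{frontmatter}

\title{A factor-of-four rule for dose selection by the multi-arm longitudinal rank-sum test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multi-arm Longitudinal Rank-Sum Test (LRST) of Ghosh and Luo ranks each dose against a common control and selects the dose that does best. The doses are never ranked against each other. We ask when the selected dose would win that missing comparison. Suppose that every dose stochastically dominates the control at every visit and outcome. If two doses have effects $p\le q$ against the control, we show that their head-to-head effect ranges over exactly $[q-2\sqrt{pq},\,q]$, for any number of visits and outcomes. The leading dose is therefore certain to win if and only if $q>4p$. The sharp factor falls to $(3+\sqrt5)/2$ when the doses are stochastically comparable at each measurement, and to $2$ under location shifts. A sharp extension of the lower bound needs no dominance assumption. With $A$ doses, every pattern of head-to-head wins and losses that obeys the factor-of-four rule can occur, provided that the effects are at most $1/A$ or the measurements are sufficiently numerous.
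\end{abstract}

\end{frontmatter}

\section{Introduction}

Dose-finding trials in Alzheimer's disease and other progressive conditions follow several outcomes over many visits. They must decide whether any dose works and which dose to take forward. Both decisions are usually based on comparisons with a shared control. When effects are differences of means, these comparisons also order the doses, because the difference between two doses is the difference between their effects against the control. Indirect comparisons across trials rest on the same identity \cite{bucher}. Rank-based effects do not satisfy it.

Two lines of work address this failure. The statistical literature uses nontransitive dice to exhibit paradoxes of multi-sample rank tests \cite{brown,thangavelu}, and responds by changing the reference distribution \cite{brunner} or by characterizing the transitive tests \cite{lumley}. The probabilistic literature determines how large the failure can be. Trybu{\l}a \cite{trybula} found the exact region of the three pairwise winning probabilities of independent variables, and Usiskin \cite{usiskin} treated longer cycles. More recently, these probabilities have been studied as iterated integrals along monotone paths \cite{abels,podobryaev}. The three-variable region is best possible when the distributions are unrestricted, but it says little at the effect sizes of clinical trials. When two doses have equal effects against the control, it allows either dose to beat the other with probability one.

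The LRST \cite{xu} averages the Mann--Whitney effect over visits and outcomes. Ghosh and Luo \cite{ghosh} extended it to several doses. They rank each dose separately against the control, test with the largest standardized statistic, and identify the corresponding dose as the most effective. This raises a question: by how much must one dose outscore another against the control before it is certain to win a direct comparison on the same scale?

We answer this question for doses that stochastically dominate the control. One effect must be more than four times the other. We find the exact range of the head-to-head effect, the sharp correction when dominance fails, and the sharp factors in two smaller models. For many doses, we characterize the possible patterns of wins and losses. To our knowledge these bounds are new even for one outcome at one visit. The proofs use the path viewpoint of \cite{abels,podobryaev} together with explicit verification functions, a standard device of optimal control. The constructions use the classical realization of arbitrary tournaments by voters or dice \cite{mcgarvey,moon}. The bound for location shifts follows from an inequality of Li and Madiman \cite{li}, which extends the 123 theorem of Alon and Yuster \cite{alon}.

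Section~\ref{sec:setup} fixes notation, Section~\ref{sec:three} treats three-arm trials, and Section~\ref{sec:multi} treats any number of arms. Section~\ref{sec:num} gives numerical examples and Section~\ref{sec:conc} concludes. All proofs are in \ref{sec:proofs}.

\section{Methods}

We first recall the effects that the multi-arm LRST estimates. We then determine what they imply for two doses and for many.

\subsection{The multi-arm LRST and head-to-head effects}\label{sec:setup}

A trial with $T$ visits and $K$ outcomes records $m=TK$ measurements per subject, which we index by $\ell=1,\dots,m$. Larger values are better. Let $(X_\ell)$ be the measurements of a control subject, and let $(Y_\ell)$ and $(Z_\ell)$ be those of subjects on two doses. Different subjects are independent. Dependence within a subject is arbitrary, and ties are allowed. For independent $X$ and $Y$, put
\[
\theta(X,Y)=P(X<Y)-P(X>Y),\qquad\text{and let}\qquad
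\bar\theta^{(x,y)}=\frac1m\sum_{\ell=1}^m\theta(X_\ell,Y_\ell).
\]
The head-to-head effect $\bar\theta^{(y,z)}$ is defined in the same way. It is the parameter of a two-arm LRST of one dose against the other. We say that $z$ \emph{beats} $y$ if $\bar\theta^{(y,z)}>0$.

With doses $y_1,\dots,y_A$, let $S_i$ be the rank estimate of $\bar\theta^{(x,y_i)}$ divided by a consistent estimate of its standard error. The multi-arm LRST rejects for large $\max_iS_i$ and then selects the maximizing dose.

Write $X\preceq Y$ if $P(X>u)\le P(Y>u)$ for all $u$. We consider three nested models.
\begin{itemize}
\item[(N)] \emph{No harm:} $X_\ell\preceq Y_\ell$ for every dose $y$ and every $\ell$.
\item[(O)] \emph{Ordered doses:} (N) holds, and for each $\ell$ either $Y_\ell\preceq Z_\ell$ or $Z_\ell\preceq Y_\ell$. The direction may depend on $\ell$.
\item[(S)] \emph{Shifts:} each $X_\ell$ is continuous, and $Y_\ell$ and $Z_\ell$ are distributed as $X_\ell+\delta_\ell$ and $X_\ell+\delta'_\ell$, with $\delta_\ell,\delta'_\ell\ge0$.
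\end{itemize}

\subsection{Sharp bounds for three-arm trials}\label{sec:three}

Throughout this subsection,
\[
p=\bar\theta^{(x,y)},\qquad q=\bar\theta^{(x,z)},\qquad r=\bar\theta^{(y,z)}.
\]
If effects were additive, $r$ would equal $q-p$.

\begin{theorem}\label{thm1}
Under (N), if $p\le q$, then
\begin{equation}\label{eq:main}
q-2\sqrt{pq}\ \le\ r\ \le\ q .
\end{equation}
Conversely, for every $m\ge1$, every triple $(p,q,r)$ with $0\le p\le q\le1$ that satisfies \eqref{eq:main} occurs in a trial satisfying (N). In particular, $p$ and $q$ guarantee that $z$ beats $y$ if and only if $q>4p$.
\end{theorem}

When $q$ is only slightly larger than $p$, the leading dose can thus lose to its rival by nearly as much as it beats the control.

To remove assumption (N), we split each effect into benefit and harm. Let $X$ and $Y$ have distribution functions $F$ and $G$, let $g=F-G$, and let $V$ be an independent uniform variable on $(0,1)$. With $u_\pm=\max(\pm u,0)$, define
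\[
\theta_\pm(X,Y)=2E\big[\{(1-V)g(X-)+Vg(X)\}_\pm\big].
\]
For continuous distributions, $\theta_\pm=2\int g_\pm\,dF$. These are twice the areas between the P--P plot and the diagonal on its two sides, and $\theta=\theta_+-\theta_-$. Averaging over $\ell$ gives $p=p_+-p_-$ and $q=q_+-q_-$. Under (N), $p_-=q_-=0$.

\begin{theorem}\label{thm2}
For arbitrary distributions with $p_+\le q_+$,
\begin{equation}\label{eq:general}
r\ \ge\ \big(\sqrt{q_+}+\sqrt{q_-}\big)\big(\sqrt{q_+}-\sqrt{q_-}-2\sqrt{p_+}\big).
\end{equation}
Hence $z$ beats $y$ whenever $\sqrt{q_+}>\sqrt{q_-}+2\sqrt{p_+}$. For every $m\ge1$, equality in \eqref{eq:general} is attained at all nonnegative $(p_+,q_+,q_-)$ with $p_+\le q_+$ and $\sqrt{q_+}+\sqrt{q_-}\le1$.
\end{theorem}

Without (N), no multiple of $p$ is a safe margin. Indeed, the equality cases in the proof have $p_-=0$. Taking $\sqrt{p_+}=\varepsilon$, $\sqrt{q_+}=1/2$ and $\sqrt{q_-}=1/2-\varepsilon$ gives $r<0$ and $q/p=(1-\varepsilon)/\varepsilon$. Stronger assumptions lower the margin, as the next result shows. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=(3+\sqrt5)/2\approx2.618$.

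\begin{theorem}\label{thm3}
\begin{itemize}
\item[(i)] If $X_\ell\preceq Y_\ell\preceq Z_\ell$ for every $\ell$, then $\sqrt q\le\sqrt p+\sqrt r$. Equality is possible for all $0\le p\le q\le1$.
\item[(ii)] Under (O), $r\ge(q-\varphi^2p)/\varphi$.
\item[(iii)] Under (S), $r\ge q-2p$.
\end{itemize}
The factors $\varphi^2$ and $2$ are sharp for every $m\ge2$. That is, for $1\le c<\varphi^2$ some trial satisfying (O) has $q>cp$ and $r<0$, and for $1\le c<2$ so does some trial satisfying (S) with normal marginals.
\end{theorem}

When $m=1$, model (O) excludes any reversal. The factors $\varphi^2$ and $2$ therefore come entirely from averaging over visits and outcomes.

\begin{remark}
Under (N), the proof gives the linear bound $r\ge q/2-2p$ whatever the order of $p$ and $q$. A lower confidence limit for the contrast $q/2-2p$ is therefore a lower confidence limit for $r$. It requires only the two estimates against the control and their covariance matrix. Theorem~\ref{thm2} applies to empirical distributions, so it also holds exactly for the rank estimates in any data set.
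\end{remark}

\subsection{Extension to any number of arms}\label{sec:multi}

Consider $A\ge2$ doses with effects $\theta_i=\bar\theta^{(x,y_i)}$. A \emph{tournament} names a winner for each pair of doses. Theorem~\ref{thm1} settles the pairs whose effects differ by a factor above four. The remaining comparisons share distributions, and one might expect this to impose further restrictions. For example, if $\theta_{i+1}=3.99\,\theta_i$ for all $i$, then reversing every consecutive pair requires near equality in \eqref{eq:main} for all those pairs at once. No further restriction arises.

\begin{theorem}\label{thm4}
Let $\theta_1,\dots,\theta_A\in(0,1]$, with no ratio $\theta_j/\theta_i$ equal to $4$. Suppose either that $\max_i\theta_i\le1/A$ and $m\ge1$ is arbitrary, or that $m$ exceeds a number depending only on $\theta_1,\dots,\theta_A$. For a tournament on the doses, the following are equivalent.
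\begin{itemize}
\item[(a)] Some trial satisfying (N) has $\bar\theta^{(x,y_i)}=\theta_i$ for all $i$ and has this tournament as its head-to-head results.
\item[(b)] In the tournament, $j$ beats $i$ whenever $\theta_j>4\theta_i$.
\end{itemize}
\end{theorem}

The effects against the control thus determine exactly a semiorder in the sense of Luce \cite{luce}. In the setting of the theorem, dose $i$ can beat all the others if and only if $\theta_i>\frac14\max_j\theta_j$. If all effects lie within a factor of four, every tournament is possible.

The multi-arm LRST selects by standardized statistics rather than by effects. Standardization does not prevent these reversals.

\begin{theorem}\label{thm5}
Let $A\ge2$, $m\ge1$ and $C>1$. Suppose that the total sample size $N$ tends to infinity, with limiting share $\lambda_x>0$ for the control and $\lambda_y>0$ for each dose. There is a trial satisfying (N) in which dose $A$ loses to every other dose, while with probability tending to one the multi-arm LRST rejects and
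\[
S_A>C\max_{i<A}S_i>0 .
\]
If $C<4$, all effects can be taken arbitrarily small.
\end{theorem}

The factor-of-four rule must therefore be applied to the effects. No ratio of standardized statistics gives the same guarantee.

\section{Numerical examples}\label{sec:num}

\subsection{Size of the bounds}

Table~\ref{tab} gives lower bounds on $r$ when $q=0.16$. The unrestricted column is the exact limit for one outcome from \cite{trybula}, which equals $1-2(1+p)/(1+q)$ at these values. It does not determine the sign of $r$ in any row. The other three bounds change sign at $q/p=4$, $\varphi^2$ and $2$.

\begin{table}[htbp]
\centering
\begin{tabular}{ccrrrr}\hline
$p$ & $q/p$ & Unrestricted & (N) & (O) & (S)\\ \hline
0.0225 & 7.11 & $-0.763$ & $0.040$ & $0.062$ & $0.115$\\
0.0400 & 4.00 & $-0.793$ & $0.000$ & $0.034$ & $0.080$\\
0.0625 & 2.56 & $-0.832$ & $-0.040$ & $-0.002$ & $0.035$\\
0.0900 & 1.78 & $-0.879$ & $-0.080$ & $-0.047$ & $-0.020$\\ \hline
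\end{tabular}
\caption{Lower bounds on the head-to-head effect $r$ when $q=0.16$. (N), no harm; (O), ordered doses; (S), shifts.}
\label{tab}
\end{table}

The (N) entry in the third row is attained on a five-point scale. List the categories from worst to best and give them probabilities
\[
x:(0.60,0.15,0.25,0,0),\quad y:(0.60,0.15,0,0,0.25),\quad z:(0.60,0,0,0.40,0).
\]
Dose $z$ helps more patients, while dose $y$ takes its responders further. Ranking against the control cannot detect this extra gain, since the responders to both doses already exceed every control subject.

\subsection{The Bapineuzumab 301 trial}

Ghosh and Luo \cite{ghosh} analyze $324$ control, $196$ low-dose and $205$ high-dose patients, and report rank differences of $9.689$ and $66.115$. An estimated effect is proportional to the rank difference divided by the size of the two arms ranked together. The estimated ratio $q/p$ is thus $(66.115/529)/(9.689/520)\approx6.7$. If this were the population ratio and (N) held, Theorem~\ref{thm1} would place $r$ between about $0.23q$ and $q$, whereas additivity would suggest $0.85q$. This only illustrates the calculation. The reported p-value is $0.253$, so the data do not establish an effect of either dose.

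\section{Conclusion}\label{sec:conc}

For doses that do no harm, rank comparisons with a shared control determine the head-to-head winner exactly when one effect exceeds four times the other. The sharp factor is $(3+\sqrt5)/2$ for ordered doses and $2$ for location shifts. A dose selected by the multi-arm LRST should therefore be ranked directly against every dose whose effect may be at least a quarter of its own. When only summary effects are available, \eqref{eq:main} describes everything that they imply about the head-to-head effect of a pair.

Two questions remain open. Theorem~\ref{thm4} does not cover effects above $1/A$ when there are few measurements, and we have not determined the possible tournaments under model (O).

\begin{thebibliography}{99}
\bibitem{abels} H. Abels, \`E.B. Vinberg, On free two-step nilpotent Lie semigroups and inequalities between random variables, J. Lie Theory 29 (2019).
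\bibitem{alon} N. Alon, R. Yuster, The 123 theorem and its extensions, J. Combin. Theory Ser. A 72 (1995).
\bibitem{brown} B.M. Brown, T.P. Hettmansperger, Kruskal--Wallis, multiple comparisons and Efron dice, Aust. N. Z. J. Stat. 44 (2002).
\bibitem{brunner} E. Brunner, F. Konietschke, A.C. Bathke, M. Pauly, Ranks and pseudo-ranks: paradoxical results of rank tests, arXiv:1802.05650.
\bibitem{bucher} H.C. Bucher, G.H. Guyatt, L.E. Griffith, S.D. Walter, The results of direct and indirect treatment comparisons in meta-analysis of randomized controlled trials, J. Clin. Epidemiol. 50 (1997).
\bibitem{ghosh} D. Ghosh, S. Luo, A non-parametric U-statistic testing approach for multi-arm clinical trials with multivariate longitudinal data, arXiv:2408.10149.
\bibitem{li} J. Li, M. Madiman, A combinatorial approach to small ball inequalities for sums and differences, Combin. Probab. Comput. 28 (2019); numbering as in arXiv:1601.03927.
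\bibitem{luce} R.D. Luce, Semiorders and a theory of utility discrimination, Econometrica 24 (1956).
\bibitem{lumley} T. Lumley, D.L. Gillen, Characterising transitive two-sample tests, Statist. Probab. Lett. 109 (2016).
\bibitem{mcgarvey} D.C. McGarvey, A theorem on the construction of voting paradoxes, Econometrica 21 (1953).
\bibitem{moon} J.W. Moon, L. Moser, Generating oriented graphs by means of team comparisons, Pacific J. Math. 21 (1967).
\bibitem{podobryaev} A.V. Podobryaev, Attainable set for rank 3 step 2 free Carnot group with positive controls, J. Dyn. Control Syst. 29 (2023).
\bibitem{ruschendorf} L. R\"uschendorf, On the distributional transform, Sklar's theorem, and the empirical copula process, J. Statist. Plann. Inference 139 (2009).
\bibitem{thangavelu} K. Thangavelu, E. Brunner, Wilcoxon--Mann--Whitney test for stratified samples and Efron's paradox dice, J. Statist. Plann. Inference 137 (2007).
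\bibitem{trybula} S. Trybu{\l}a, On the paradox of three random variables, Zastos. Mat. 5 (1961).
\bibitem{usiskin} Z. Usiskin, Max--min probabilities in the voting paradox, Ann. Math. Statist. 35 (1964).
\bibitem{xu} X. Xu, D. Ghosh, S. Luo, A novel longitudinal rank-sum test for multiple primary endpoints in clinical trials: applications to neurodegenerative disorders, arXiv:2410.19190.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

\paragraph{Removing ties}
Fix a measurement $\ell$. Let $F,G,H$ be the distribution functions of $X_\ell,Y_\ell,Z_\ell$, and let $M=(F+G+H)/3$. Replace each of the three variables $\xi$ by
\[
\xi^*=(1-V)M(\xi-)+VM(\xi),
\]
using a separate independent uniform $V$ for each. This transform turns a variable with law $M$ into a uniform variable \cite{ruschendorf}. Hence $F^*(u)+G^*(u)+H^*(u)=3u$ on $[0,1]$, and the three new distribution functions are Lipschitz.

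The transform preserves strict comparisons almost surely and breaks ties fairly, so it preserves $\theta$. Every $u\in(0,1)$ has the form $(1-v)M(w-)+vM(w)$ with $v\in[0,1]$, and then $F^*(u)=(1-v)F(w-)+vF(w)$. The same holds for $G^*$ and $H^*$. The transform therefore preserves $\theta_\pm$ and $\preceq$ as well.

Except under model (S), we may thus assume that $F,G,H$ are Lipschitz on $[0,1]$. Put $g=F-G$ and $h=F-H$, which vanish at both endpoints. Write $p_\ell,q_\ell,r_\ell$ for the effects at measurement $\ell$. Since $\int F\,dF=1/2$ and $\int g\,dg=0$,
\begin{equation}\label{eq:id1}
p_\ell=1-2\int G\,dF=2\int g\,dF=2\int g\,dG .
\end{equation}
Applying this identity to the other two pairs gives
\begin{equation}\label{eq:id2}
r_\ell=2\int(h-g)\,dH=q_\ell-2\int g\,dH,\qquad
r_\ell=2\int(h-g)\,dG=2\int h\,dG-p_\ell .
\end{equation}
Under (N) we have $g,h\ge0$, so
\begin{equation}\label{eq:easy}
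-p_\ell\le r_\ell\le q_\ell .
\end{equation}

\paragraph{A block construction}
Partition $(0,1]$ into consecutive intervals $J_1,\dots,J_B$ with right endpoints $c_1<\dots<c_B$. For each dose $i$ and block $b$, choose a number $0\le a_{ib}\le|J_b|$ and a random variable $W_{ib}$ with values in $(0,1)$. Each subject independently draws a uniform $U$ and, on dose $i$, independent copies of the $W_{ib}$. If $U\in J_b$, the response is
\[
X=U+b,\qquad
Y_i=\begin{cases}c_b+b+W_{ib},& U>c_b-a_{ib},\\ U+b,&\text{otherwise.}\end{cases}
\]
Thus dose $i$ moves mass $a_{ib}$ from the top of block $b$ into the gap above that block, and $X\preceq Y_i$.

All arms give the blocks the same probabilities, so comparisons between different blocks cancel. Suppose $a_{ib}\le a_{jb}$. Within block $b$, comparisons between doses $i$ and $j$ in which some subject has $U\le c_b-a_{jb}$ also cancel by symmetry. In the remaining comparisons, the subject on dose $j$ has been moved. That subject wins if the other has not been moved, and otherwise the $W$'s decide. Block $b$ therefore contributes
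\begin{equation}\label{eq:block}
a_{jb}(a_{jb}-a_{ib})+a_{ib}a_{jb}\,\theta(W_{ib},W_{jb})
\end{equation}
to $\theta(Y_i,Y_j)$. Treating the control as a dose that moves no mass gives $\theta(X,Y_j)=\sum_ba_{jb}^2$.

Any example with one measurement extends to $m$ measurements by taking independent copies.

\subsection{Proof of Theorems~\ref{thm1} and \ref{thm2}}

\begin{proof}
We first show that, for each $\ell$ and all $\alpha\ge1$ and $\beta>0$,
\begin{equation}\label{eq:key}
\int g\,dH\le\int\Big\{(\alpha+\beta)g_++\frac{h_+}{\alpha}+\frac{h_-}{\beta}\Big\}\,dF .
\end{equation}
Replacing $G$ by $\min(F,G)$ replaces $g$ by $g_+$. This leaves the right side unchanged and cannot decrease the left side, so we may assume $g\ge0$. Define the continuously differentiable function
\[
\Psi(g,h)=gh+\frac\beta2g^2+\frac{(h-\alpha g)_+^2}{2\alpha}-\frac{(-h-\beta g)_+^2}{2\beta}.
\]
For $g\ge0$ its gradient is
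\[
(\Psi_g,\Psi_h)=\begin{cases}
\big((\alpha+\beta)g,\ h/\alpha\big),& h\ge\alpha g,\\
(h+\beta g,\ g),& -\beta g\le h\le\alpha g,\\
(0,\ -h/\beta),& h\le-\beta g .
\end{cases}
\]
In all three regions,
\begin{equation}\label{eq:psi}
\Psi_g\ge0,\qquad \Psi_h\ge g,\qquad
\Psi_g+\Psi_h\le(\alpha+\beta)g+\frac{h_+}\alpha+\frac{h_-}\beta .
\end{equation}
Only the last inequality in the middle region needs comment. If $h\le0$, its left side is at most $(1+\beta)g$. If $0\le h\le\alpha g$, its right side exceeds its left side by $(\alpha-1)(g-h/\alpha)\ge0$.

The Lipschitz path $u\mapsto(g(u),h(u))$ starts and ends at the origin. By the chain rule,
\[
0=\int(\Psi_g+\Psi_h)\,dF-\int\Psi_g\,dG-\int\Psi_h\,dH .
\]
Together with \eqref{eq:psi}, this proves \eqref{eq:key}.

Insert \eqref{eq:key} into \eqref{eq:id2} and average over $\ell$, using the same $\alpha$ and $\beta$ throughout. We obtain
\[
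r\ge q_+-q_--\Big(\alpha p_++\frac{q_+}\alpha\Big)-\Big(\beta p_++\frac{q_-}\beta\Big).
\]
When $p_+\le q_+$, the infimum of the first bracket over $\alpha\ge1$ is $2\sqrt{p_+q_+}$. The infimum of the second over $\beta>0$ is $2\sqrt{p_+q_-}$. This proves \eqref{eq:general}. Under (N) it reduces to the lower bound in \eqref{eq:main}, and the upper bound follows from \eqref{eq:easy}. Under (N), the choice $\alpha=2$, $\beta\downarrow0$ also gives $r\ge q/2-2p$ for any order of $p$ and $q$.

For the converse in Theorem~\ref{thm1}, use one block with moved masses $\sqrt p$ and $\sqrt q$. By \eqref{eq:block},
\[
r=q-\sqrt{pq}+\sqrt{pq}\,\theta(W_y,W_z).
\]
With $W_y=1/2$ and $W_z\in\{1/4,3/4\}$, the quantity $\theta(W_y,W_z)$ takes every value in $[-1,1]$.

For equality in Theorem~\ref{thm2}, put $a=\sqrt{q_+}$, $a'=\sqrt{q_-}$ and $b=\sqrt{p_+}$. Each subject draws independent uniforms $U$ and $V$. Let $X=U$ if $U\le a$, and $X=U+3$ otherwise. Define $Y$ by the same rule, except that $Y=2+V$ if $a-b<U\le a$. Define $Z$ by the same rule, except that $Z=1+V$ if $U\le a+a'$. Direct integration gives
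\[
\theta_+(X,Y)=b^2,\quad \theta_-(X,Y)=0,\quad \theta_+(X,Z)=a^2,\quad \theta_-(X,Z)=a'^2 .
\]
The law of $Z$ has mass $a+a'$ on $(1,2)$, where $g=b$, and the rest on $(3,4)$, where $g=0$. By \eqref{eq:id2}, $r=a^2-a'^2-2b(a+a')$, which is the right side of \eqref{eq:general}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm3}}

\begin{proof}
(i) Suppose $X_\ell\preceq Y_\ell\preceq Z_\ell$, so that $g\ge0$ and $e=G-H\ge0$. For $\kappa>0$, let
\[
\Lambda(g,e)=\frac\kappa2g^2-\frac{(e-\kappa g)_+^2}{2\kappa},
\qquad\text{so that}\qquad
\Lambda_g=\max(\kappa g,e),\quad \Lambda_e=-(e/\kappa-g)_+ .
\]
The path $(g,e)$ is closed, so
\[
0=\int\Lambda_g\,dF-\int(\Lambda_g-\Lambda_e)\,dG-\int\Lambda_e\,dH .
\]
Since $\Lambda_g\ge e$ and $\Lambda_e\le0$,
\[
\int e\,dF\le\int(\Lambda_g-\Lambda_e)\,dG\le\int\{\kappa g+(1+1/\kappa)e\}\,dG .
\]
By \eqref{eq:id1}, $q_\ell=p_\ell+2\int e\,dF$ and $r_\ell=2\int e\,dG$. Therefore
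\begin{equation}\label{eq:chain}
q_\ell\le(1+\kappa)p_\ell+(1+1/\kappa)r_\ell .
\end{equation}
Averaging over $\ell$ and taking the infimum over $\kappa$ gives $q\le(\sqrt p+\sqrt r)^2$.

For equality, take $0\le b\le a\le1$ and let $X=U$. Let $Y=3$ if $U>1-b$, and $Y=U$ otherwise. Let $Z=3$ if $U>1-b$, let $Z=2$ if $1-a<U\le1-b$, and let $Z=U$ otherwise. Then $X\preceq Y\preceq Z$, and the three effects are
\begin{equation}\label{eq:type1}
\big(b^2,\ a^2,\ (a-b)^2\big).
\end{equation}

(ii) We claim that every measurement satisfies
\begin{equation}\label{eq:golden}
q_\ell\le\varphi^2p_\ell+\varphi r_\ell .
\end{equation}
If $Y_\ell\preceq Z_\ell$, this is \eqref{eq:chain} with $\kappa=\varphi$. If $Z_\ell\preceq Y_\ell$, then $q_\ell\le p_\ell$, and $r_\ell\ge-p_\ell$ by \eqref{eq:easy}. The claim then follows from $\varphi^2-\varphi=1$. Averaging \eqref{eq:golden} proves (ii).

For sharpness, use \eqref{eq:type1} with $a=\varphi^2b$ at the first measurement. At the second, use one block in which both doses move mass $d$ and $W_z<W_y$ are constants. Then $Z\preceq Y$ and the effects are $(d^2,d^2,-d^2)$. Let the arms be identically distributed at all other measurements. Equality holds in \eqref{eq:golden} at every measurement, so $r=(q-\varphi^2p)/\varphi$. The ratio
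\[
q/p=(\varphi^4b^2+d^2)/(b^2+d^2)
\]
takes every value in $[1,\varphi^4]$. Any value in $(c,\varphi^2)$ gives the required trial.

(iii) Fix $\ell$ and drop it from the shifts. Let $D$ be the difference of two independent copies of $X_\ell$, and let $\omega(u)=P(|D|\le u)$. Since $D$ is continuous and symmetric, $p_\ell=\omega(\delta)$ and $q_\ell=\omega(\delta')$. If $\delta'\le\delta$, then $r_\ell\ge-p_\ell\ge q_\ell-2p_\ell$. If $\delta=0$, then $r_\ell=q_\ell$.

In the remaining case, $\delta'>\delta>0$ and $r_\ell=\omega(\delta'-\delta)$. Theorem~5.1 of \cite{li}, with coefficients $1$ and $-1$, shows that the difference $D$ of two i.i.d.\ real variables satisfies $P(D\in I)\le P(|D|\le\delta)$ for every interval $I$ of length $\delta$. The packing constant in that theorem equals one because no two points of $I$ are more than $\delta$ apart. Thus
\[
q_\ell-r_\ell=2P(\delta'-\delta<D\le\delta')\le2p_\ell .
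\]
Averaging proves (iii).

For sharpness, take standard normal controls and $w\in(c-1,1)$. At the first measurement let $\delta=0$ and $\omega(\delta')=w$. At the second let $\delta=2L$ and $\delta'=L$. Set all other shifts to zero. As $L\to\infty$, we have $m(p,q,r)\to(1,1+w,w-1)$. Hence $q>cp$ and $r<0$ for large $L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm4}}

\begin{proof}
Theorem~\ref{thm1} shows that (a) implies (b). For the converse, we round the effects at random to a geometric grid of ratio four. Doses on adjacent levels are made to tie, and doses on the same level follow the tournament.

\emph{Step 1: dice for the tournament.} This step is a version of the constructions in \cite{mcgarvey,moon}. Number the pairs of doses $1,\dots,Q$, where $Q=\binom A2$. To generate $D_i$, draw a pair number $n$ uniformly and set $D_i=5n+\epsilon$. Here $\epsilon=1$ if $i$ is the winner of pair $n$, $\epsilon=-1$ if $i$ is its loser, and $\epsilon=\pm2$ with equal probabilities if $i$ is not in the pair.

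In $\theta(D_i,D_j)$, draws with different pair numbers cancel. Draws with a common pair other than $\{i,j\}$ contribute zero. Hence $\theta(D_i,D_j)=Q^{-2}$ if $j$ beats $i$ in the tournament, and $-Q^{-2}$ otherwise.

\emph{Step 2: unbiased rounding.} Let $\theta^*=\max_i\theta_i$. For $s\in(1,4)$, put
\[
v(\theta,s)=\theta^*\,4^{\lfloor\log_4\{4\theta/(s\theta^*)\}\rfloor},\qquad v_i(s)=v(\theta_i,s).
\]
The function $v$ is nondecreasing in $\theta$ and satisfies $v(4\theta,s)=4v(\theta,s)$ and $v(\theta^*,s)=\theta^*$.

Write $\theta_i=\theta^*4^{-k}t$ with $k$ an integer and $t\in[1,4)$. Then $v_i(s)=\theta^*4^{1-k}$ for $s\le t$, and $v_i(s)=\theta^*4^{-k}$ for $s>t$. If $\sigma$ is uniform on $(1,4)$, it follows that
\[
Ev_i(\sigma)=\theta^*4^{-k}\{1+3(t-1)/3\}=\theta_i .
\]
Each $v_i$ has at most one jump, and that of a largest effect has none. The vector $(v_i(s))_i$ is therefore a step function with at most $A$ pieces.

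\emph{Step 3: one block for each $s$.} Let dose $i$ move mass $\sqrt{v_i(s)}\le1$, and set
\[
W_i(s)=\Phi\{D_i-(5Q+5)\log_4v_i(s)\},
\]
where $\Phi$ is the standard normal distribution function. If $v_i(s)<v_j(s)$, then $W_i(s)>W_j(s)$ surely. If $v_i(s)=v_j(s)$, the $W$'s compare as the $D$'s do. For $\theta_i\le\theta_j$, formula \eqref{eq:block} gives the head-to-head effect
\[
\rho_{ij}(s)=\begin{cases}
v_i(s)\,\theta(D_i,D_j),& v_j(s)=v_i(s),\\
0,& v_j(s)=4v_i(s),\\
v_j(s)-2\sqrt{v_i(s)v_j(s)}>0,& v_j(s)\ge16v_i(s).
\end{cases}
\]
If $\theta_j<4\theta_i$, only the first two cases occur. The first has positive probability because $Ev_j(\sigma)<4Ev_i(\sigma)$. If $\theta_j>4\theta_i$, only the last two cases occur, and the last has positive probability because $Ev_j(\sigma)>4Ev_i(\sigma)$. By (b), $E\rho_{ij}(\sigma)$ is nonzero and has the required sign for every pair.

\emph{Step 4: realizing the average.} Suppose first that $\theta^*\le1/A$. Let the pieces of the step function have probabilities $w_1,\dots,w_B$, where $B\le A$, and choose a point $s_b$ inside piece $b$. Use $B$ blocks, with $a_{ib}=\sqrt{w_bv_i(s_b)}$ and $W_{ib}=W_i(s_b)$. The blocks fit into $(0,1]$ because
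\[
\sum_b\max_ia_{ib}=\sum_b\sqrt{w_b\theta^*}\le\sqrt{A\theta^*}\le1 .
\]
Formula \eqref{eq:block} is homogeneous of degree two in the moved masses. Hence $\theta(X,Y_i)=Ev_i(\sigma)=\theta_i$ and $\theta(Y_i,Y_j)=E\rho_{ij}(\sigma)$, as required.

For general $\theta^*\le1$, divide $(1,4)$ into $m$ equal intervals $I_\ell$. At measurement $\ell$, use one block with $a_i^2=E\{v_i(\sigma)\mid\sigma\in I_\ell\}$ and with $W_i$ evaluated at the midpoint of $I_\ell$. Then $\bar\theta^{(x,y_i)}=\theta_i$ exactly. At most $A-1$ of the intervals have a jump in their interior, so
\[
\big|\bar\theta^{(y_i,y_j)}-E\rho_{ij}(\sigma)\big|\le2(A-1)/m .
\]
The numbers $|E\rho_{ij}(\sigma)|$ are positive and do not depend on the tournament. All signs are therefore correct once $m$ exceeds a number depending only on $\theta_1,\dots,\theta_A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm5}}

\begin{proof}
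Use independent measurements, each with one block. Doses $i<A$ move mass $a$ with $W_i=2/3$. Dose $A$ moves mass $a'$ with $W_A=1/3$, where $0<a<a'<\min(2a,1)$. By \eqref{eq:block}, $\bar\theta^{(y_i,y_A)}=a'(a'-2a)<0$ for all $i<A$.

For a dose that moves mass $u$, the two Mann--Whitney variance components at one measurement are
\begin{align*}
c(u)&=\Var G(X)=\Var\min(U,1-u),\\
d(u)&=\Var F(Y)=\Var\{U\,I(U\le1-u)+I(U>1-u)\}.
\end{align*}
Both are positive for $u<1$. Both tend to $1/12$ as $u\to0$ and to $0$ as $u\to1$. By consistency of the estimate and its standard error, the statistic $S$ of this dose satisfies
\[
\frac{S}{\sqrt N}\ \xrightarrow{P}\ \mu(u)=\frac{\sqrt m\,u^2}{2\{c(u)/\lambda_x+d(u)/\lambda_y\}^{1/2}}>0 .
\]
The critical value is at most the Bonferroni value, so the test rejects with probability tending to one. It remains to arrange that $\mu(a')>C\mu(a)$. If $C<4$, take $a'=\gamma a$ with $\sqrt C<\gamma<2$. Then $\mu(a')/\mu(a)\to\gamma^2>C$ as $a\to0$, and all effects tend to zero. For arbitrary $C$, take $a=3/4$ and let $a'\to1$, so that $\mu(a')\to\infty$.
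\end{proof}

\end{document}
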